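\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin = 3 cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]

\title{Uniform Priors under Selection: A Short Proof of Undercoverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a result of Rasines and Young: if a normal mean is analysed only when the observation exceeds a threshold, then every upper credible limit obtained from the uniform prior undercovers, whatever the true mean. First, we give a simpler proof, which rests on one application of the product rule and on the monotonicity of Mills' ratio. Second, we show that the method extends to data splitting. An explicit example shows that the result does not extend to all increasing selection functions.
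\end{abstract}

\section{Introduction}

When the data decide whether a parameter is to be studied, the accuracy of the resulting inference is naturally assessed over those samples that lead to the same decision \citep{fithian}. A Bayesian analysis can reflect this by using the likelihood conditional on selection. For a normal mean about which nothing is known in advance, \cite{yekutieli} recommended pairing this likelihood with the uniform prior. Without selection, that prior yields credible limits which are exact confidence limits. This note concerns the way in which exactness fails under selection.

The setting is the following. An observation $Y\sim N(\theta, \sigma^2)$, with $\sigma > 0$ known, is retained with probability $p(y)$ when $Y = y$. We call $p$ the selection function, write $S$ for the event that the observation is retained, and let $\varphi(\theta) = \mathbb{P}_\theta(S)$. With $\phi$ and $\Phi$ the standard normal density and distribution function, the uniform prior leads to the posterior distribution function
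\begin{equation} \label{EQ: posterior}
\Pi(\theta\vert y) = c \int_{-\infty}^\theta \frac{\phi\{(s - y)/\sigma\}}{\varphi(s)} \,\mathrm{d}s,
\end{equation}
where $c = c(y)$ is the normalising constant. Its $\alpha$-quantile is denoted by $\Pi^{-1}(\alpha\vert y)$.

\citet[Proposition 1]{ry} proved that, under one-sided truncation, the interval $(-\infty, \Pi^{-1}(\alpha\vert Y)]$ always has conditional coverage below $\alpha$. The interest of the result goes beyond this model: \cite{ry-local} showed that, under regularity conditions, selective posteriors based on a fixed prior behave asymptotically like uniform-prior posteriors in normal selection models. The only earlier proof of the coverage inequality that we know of is the original one, which proceeds by analysing a data-dependent probability-matching prior.

In Section \ref{SEC: uniform} we state the result and explain how it follows from a direct calculation, with no auxiliary prior. We then turn to other selection functions in Section \ref{SEC: splitting}. The new proof is given in full in Appendix \ref{APP: truncation}, and uses only elementary calculus.

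\section{The uniform prior and selection} \label{SEC: uniform}

The result of \cite{ry} reads as follows.

\begin{proposition} \label{PROP: truncation}
Suppose that $p(y) = \mathbf{1}(y > t)$, where $t\in \mathbb{R}$. For every $\alpha\in (0, 1)$ and every $\theta_0\in \mathbb{R}$, the posterior \eqref{EQ: posterior} satisfies
\begin{equation} \label{EQ: coverage}
\mathbb{P}_{\theta_0}\{\theta_0 \leq \Pi^{-1}(\alpha\vert Y) \mid S\} < \alpha.
\end{equation}
\end{proposition}

To describe the argument, take $\sigma = 1$ and $t = 0$, and write $h = \phi/\Phi$. We keep from \cite{ry} the idea of comparing the posterior with the conditional $p$-value, so the aim is to show that
\begin{equation} \label{EQ: comparison}
\Pi(\theta\vert y) > H(\theta; y) := \mathbb{P}_\theta(Y \geq y\mid S),
\end{equation}
where, in this model, $H(\theta; y) = \Phi(\theta - y)/\Phi(\theta)$ for $y > 0$.

The original proof of \eqref{EQ: comparison} has four components. The first is that $H$ is a distribution function in $\theta$, which requires a tail estimate because it is a ratio of vanishing terms at $-\infty$. The second identifies $H$ as the posterior for the prior $1 - h(\theta)/h(\theta - y)$. The third shows that this prior is increasing. That amounts to strict log-concavity of $h$, and is derived from a differential equation for $h$ and the formula for the variance of a truncated normal distribution. The fourth is that an increasing reweighting makes a distribution stochastically larger.

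Instead, we clear the denominator in \eqref{EQ: comparison} and consider
\[
D(\theta) = \Phi(\theta)\Pi(\theta\vert y) - \Phi(\theta - y).
\]
This has two advantages. The limits $D(\pm\infty) = 0$ are immediate, and, on differentiating, the factor $\Phi(\theta)$ cancels the selection probability in the posterior density. What remains is
\begin{equation} \label{EQ: key}
\frac{D'(\theta)}{\phi(\theta - y)} = c - 1 + c\int_0^\infty e^{-uy}\, h(\theta - u) \,\mathrm{d}u .
\end{equation}
As $h$ is decreasing, so is the right-hand side. Hence $D$ rises from zero and then falls back to zero, and is positive throughout.

The first three components of the original proof thus disappear, and the fourth is replaced by the observation on signs just made. In particular, log-concavity of $h$ gives way to monotonicity of $h$, which is visible from its definition as an integral. Deducing an inequality from a monotone ratio of derivatives is a classical device; see \cite{pinelis} for a systematic form of it and its use in bounding Mills' ratio. Our contribution is the choice of $D$ and the identity \eqref{EQ: key}.

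The identity has a probabilistic reading. If $\Theta$ is drawn from the posterior and $Z\sim N(0, 1)$ is independent of it, then $\max(\Theta, Z)$ has distribution function $\Phi(\theta)\Pi(\theta\vert y)$. By \eqref{EQ: key}, this maximum has a decreasing likelihood ratio with respect to $N(y, 1)$, the posterior that ignores selection.

\subsection{Data splitting and other selection functions} \label{SEC: splitting}

On the basis of numerical results, \cite{ry} suggested that \eqref{EQ: coverage} may hold whenever $p$ is increasing. Their calculations concern data splitting, where $Y$ is the mean of $n$ independent $N(\theta, 1)$ observations and selection occurs if the mean of the first $\gamma n$ of them exceeds $t$. For $0 < \gamma < 1$ this gives $\sigma^2 = 1/n$ and $p(y) = \Phi\{(y - t)/\tau\}$, with $\tau^2 = (\gamma^{-1} - 1)/n$. Clearing the denominator also settles this case, at the cost of one classical fact, the convexity of $h$ \citep{sampford}. The details are in Appendix \ref{APP: splitting}, and play no part in the proof of Proposition \ref{PROP: truncation}.

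\begin{proposition} \label{PROP: splitting}
Suppose that $p(y) = \Phi\{(y - t)/\tau\}$, where $t\in \mathbb{R}$ and $\tau > 0$. Then \eqref{EQ: coverage} holds for every $\alpha\in (0, 1)$ and every $\theta_0\in \mathbb{R}$.
\end{proposition}

Monotonicity of $p$ is, however, not enough on its own.

\begin{example} \label{EX: counter}
\textit{Partial censoring}.
Let $\sigma = 1$ and $p(y) = \{1 + \mathbf{1}(y > 0)\}/2$, so that $\varphi = (1 + \Phi)/2$. Take $\theta_0 = 0$ and
\[
\alpha = \Pi(0\vert 0) = \frac{\int_{-\infty}^0 \phi(s)\{1 + \Phi(s)\}^{-1}\mathrm{d}s}{\int_{-\infty}^\infty \phi(s)\{1 + \Phi(s)\}^{-1}\mathrm{d}s} = \frac{\log(3/2)}{\log 2} \approx 0.585.
\]
The posterior density is proportional to $e^{sy}\phi(s)/\varphi(s)$, which decreases with $y$ for $s < 0$ and increases with $y$ for $s > 0$. Therefore $\Pi(0\vert y)$ is strictly decreasing in $y$, and the coverage is
\[
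\mathbb{P}_0\{\Pi(0\vert Y)\leq \alpha\mid S\} = \mathbb{P}_0(Y \geq 0\mid S) = 2/3 > \alpha.
\]
By dominated convergence, \eqref{EQ: coverage} also fails for the smooth, strictly increasing selection function $\{1 + \Phi(y/\tau)\}/2$ when $\tau > 0$ is small enough.
\end{example}

\section{Discussion}

We have shown that undercoverage of the uniform prior in the truncated normal model is a direct consequence of the monotonicity of Mills' ratio. The simplification comes from multiplying by the selection probability before differentiating, which removes the need to analyse the $p$-value as a function of the parameter. The same step yields the result for data splitting. In view of Example \ref{EX: counter}, any further extension must restrict the shape of the selection function, and we have not determined the full class for which the inequality holds.

\vspace{1cm}
\noindent{\LARGE\textbf{Appendix}}

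\appendix

\section{Proof of Proposition \ref{PROP: truncation}} \label{APP: truncation}

A change of location and scale reduces the problem to $\sigma = 1$ and $t = 0$, so that $\varphi = \Phi$. The function $h = \phi/\Phi$ is strictly decreasing, because
\begin{equation} \label{EQ: mills}
\frac{1}{h(s)} = \int_0^\infty \frac{\phi(s - x)}{\phi(s)}\,\mathrm{d}x = \int_0^\infty e^{sx - x^2/2}\,\mathrm{d}x .
\end{equation}
Fix $y > 0$ and let $D(\theta) = \Phi(\theta)\Pi(\theta\vert y) - \Phi(\theta - y)$. The product rule and the identity $\phi(\theta)\phi(\theta - u - y) = e^{-uy}\phi(\theta - y)\phi(\theta - u)$ give
\begin{align*}
D'(\theta) &= (c - 1)\phi(\theta - y) + c\,\phi(\theta)\int_0^\infty \frac{\phi(\theta - u - y)}{\Phi(\theta - u)}\,\mathrm{d}u \\
&= \phi(\theta - y)\left\{ c - 1 + c\int_0^\infty e^{-uy}\, h(\theta - u)\,\mathrm{d}u \right\}.
\end{align*}
The term in braces is strictly decreasing in $\theta$, and it has a zero by Rolle's theorem, since $D(\pm\infty) = 0$. So $D$ strictly increases from $0$ and then strictly decreases to $0$. Hence $D > 0$, that is,
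\[
\Pi(\theta\vert y) > \frac{\Phi(\theta - y)}{\Phi(\theta)} = \mathbb{P}_\theta(Y\geq y\mid S).
\]

Now choose $y_\alpha$ with $\mathbb{P}_{\theta_0}(Y\geq y_\alpha\mid S) = \alpha$. The last display gives $\Pi(\theta_0\vert y) > \alpha$ for all observable $y\leq y_\alpha$ and hence, by continuity in $y$, for all observable $y < y_\alpha + \varepsilon$, for some $\varepsilon > 0$. As $\Pi(\cdot\vert y)$ is continuous and strictly increasing,
\[
\mathbb{P}_{\theta_0}\{\theta_0\leq \Pi^{-1}(\alpha\vert Y)\mid S\}
= \mathbb{P}_{\theta_0}\{\Pi(\theta_0\vert Y)\leq \alpha\mid S\}
\leq \mathbb{P}_{\theta_0}(Y\geq y_\alpha + \varepsilon\mid S) < \alpha .
\]

For completeness, we verify the routine facts that the posterior is proper and continuous in $y > 0$. Its density is proportional to $e^{sy}h(s)$. We have $h(s)\leq 2\phi(s)$ for $s\geq 0$, and restricting \eqref{EQ: mills} to $x\leq (1 + |s|)^{-1}$ gives $h(s)\leq e\,(1 + |s|)$ for $s < 0$. So $e^{sy}h(s)$ has an integrable bound which is locally uniform in $y > 0$, and dominated convergence applies. \qed

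\section{Proof of Proposition \ref{PROP: splitting}} \label{APP: splitting}

Again reduce to $\sigma = 1$ and $t = 0$, rescaling $\tau$. Put $\rho = (1 + \tau^2)^{-1/2}$ and $b = \tau\rho$, so that $\varphi(\theta) = \Phi(\rho\theta)$. The posterior density is proportional to $e^{sy - b^2s^2/2}h(\rho s)$, so by the bounds on $h$ in Appendix \ref{APP: truncation} the posterior is proper and continuous in $y\in\mathbb{R}$. The argument with $y_\alpha$ given there then applies unchanged, and it suffices to prove \eqref{EQ: comparison} for all real $\theta$ and $y$.

Fix $y$ and let
\[
D(\theta) = \varphi(\theta)\{\Pi(\theta\vert y) - H(\theta; y)\} = \varphi(\theta)\Pi(\theta\vert y) - \int_y^\infty p(x)\phi(\theta - x)\,\mathrm{d}x .
\]
Both terms on the right tend to $0$ at $-\infty$ and to $1$ at $\infty$, so $D(\pm\infty) = 0$. As before, $D > 0$ will follow if $D'(\theta)/\phi(\theta - y)$ is strictly decreasing. Completing the square gives
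\begin{equation} \label{EQ: square}
p'(x)\phi(\theta - x) = b^{-1}\varphi'(\theta)\,\phi(b\theta - x/b).
\end{equation}
Write $z = b\theta - y/b$. By integration by parts and \eqref{EQ: square}, the integral in the definition of $D$ has derivative $p(y)\phi(\theta - y) + \varphi'(\theta)\Phi(z)$. Using \eqref{EQ: square} once more, at $x = y$, we obtain
\[
\frac{D'(\theta)}{\phi(\theta - y)} = c - p(y) + b\,p'(y)\,G(z), \qquad G(z) = \frac{\Pi(\theta\vert y) - \Phi(z)}{\phi(z)} .
\]
It remains to show that $G' < 0$.

By \eqref{EQ: square} at $x = y$, the posterior density of $z$ is $k(z)\phi(z)$, where $k(z)$ is a positive constant multiple of $h(\rho\theta)$. \cite{sampford} proved that $\phi(x)/\{1 - \Phi(x)\} = h(-x)$ is strictly convex on $\mathbb{R}$. Since $\theta$ is affine in $z$, the function $k$ is strictly convex. In terms of $k$,
\[
G(z) = \frac{1}{\phi(z)}\int_{-\infty}^z \{k(x) - m\}\phi(x)\,\mathrm{d}x, \qquad m = \int_{-\infty}^\infty k(x)\phi(x)\,\mathrm{d}x,
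\]
which solves the equation $G'(z) = zG(z) + k(z) - m$ of \cite{stein}.

Adding an affine function to $k$ in these formulae changes $G$ only by a constant. To compute $G'$ at a given point $z$ we may therefore subtract from $k$ its tangent there, and assume that $k(z) = 0$ and $k > 0$ elsewhere. Let $I_- > 0$ and $I_+ > 0$ be the integrals of $k\phi$ over $(-\infty, z)$ and $(z, \infty)$. Then $m = I_- + I_+$ and $\phi(z)G(z) = \Phi(-z)I_- - \Phi(z)I_+$, whence
\[
\phi(z)G'(z) = -I_-\{\phi(z) - z\Phi(-z)\} - I_+\{\phi(z) + z\Phi(z)\}.
\]
The two terms in braces equal $\int_z^\infty (x - z)\phi(x)\,\mathrm{d}x$ and $\int_{-\infty}^z (z - x)\phi(x)\,\mathrm{d}x$, and so are positive. Thus $G'(z) < 0$. \qed

\end{document}
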